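# A Note on Trend Detection in Banach Spaces: With Unknown Error Laws, Testing in $L^r$, $r<2$, Is as Hard as Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives lower bounds for the model in which Heinrichs (2025) studies local linear regression: a Banach space-valued trend with Lipschitz second derivative, observed with errors of unknown distribution. Suppose that the supremum $r$ of the types of the space is less than 2. For independent, bounded, not necessarily identically distributed errors, no test of a zero trend has worst-case power above its size against trends whose norm is at least $c\,n^{-3(r-1)/(4r-1)}$ at every time. If the space has type $r>1$, the Jackknife local linear estimator attains this rate, uniformly away from the boundary, for independent errors with $(4r-1)/3$ moments. Its rate therefore cannot be improved even for mere detection. The exponent for detecting a trend with values in $L^r$, in mean square over time, jumps at $r=2$ from $3/7$ to at least $6/13$. Up to a logarithm, the lower bound persists when the laws of the observations change slowly.

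## 1 Introduction

Curves, images and other functional observations are often recorded over time, and their mean may drift slowly. One may want to estimate this drift, or only to decide whether it is present. The second task asks for less, and in many nonparametric problems it can be solved for signals that are too weak to be estimated.

The size of a signal depends on the space in which the observations are placed. Common choices are $C([0,1])$ and $L^r([0,1])$. For a real separable Banach space $V$, we consider the model
$$X_i=\mu(\tfrac in)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with a trend $\mu:[0,1]\to V$ and centered errors. Heinrichs (2025) derives uniform expansions of Jackknife local linear estimators of $\mu$ and $D\mu$, assuming a Lipschitz second derivative and a moment bound on the errors. We ask how far the resulting accuracy can be improved, by any method, if we only want to detect the trend.

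For real observations with Gaussian errors, the estimation rate is $n^{-3/7}$ (Stone, 1982), whereas a trend of mean square size $n^{-6/13}$ is detectable (Ingster, 1993). This gain is lost for trends concentrated on a short interval (Lepski and Tsybakov, 2000), which also prevent confidence intervals from adapting (Low, 1997).

Large spaces offer a second source of gain. Mean estimation in normed spaces has been studied by Lugosi and Mendelson (2019) and Whitehouse et al. (2024), among others, and its worst-case rate is governed by the type of the space (Heinrich and Hinrichs, 2014). For $N$ bounded observations in $\ell_r$, $1<r<2$, this rate is $N^{-\alpha}$, where $\alpha=1-1/r$. Uniformity of a discrete distribution, in contrast, can be tested in $\ell_r$ at the rate $N^{-\min(2\alpha,1/2)}$ (Waggoner, 2015). For testing a zero mean under an unknown law, the best lower bound that we can extract from the literature is $N^{-\min(3\alpha/2,1/2)}$, from closeness testing (Chan et al., 2014).

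Lower bounds close to the estimation rate are known when the null hypothesis is a sufficiently large ball. They use two priors with matching moments (Lepski et al., 1999; Valiant and Valiant, 2011; Canonne et al., 2022). For an exactly zero mean there is an obstacle. If $x_1,x_2$ are conditionally independent with a common conditional mean $m$, then $\mathbb E x_1x_2=\mathbb E m^2$, so second moments cannot match.

In the following, we show that both gains disappear for $r<2$. We repeatedly hide a mean in a remote atom, a device of Bahadur and Savage (1956). This moves the discrepancy in the second moment to ever larger and rarer values, while a moment of order $s\in(r,2)$ stays bounded. Spreading the construction over many coordinates of $\ell_r$ then gives bounded errors. To the best of our knowledge, this lower bound is new. The results are stated in Section 2, specific spaces are discussed in Section 3, and the proofs are given in Section 4.

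## 2 Methodology

The space $V$ has *type* $r\in[1,2]$ if there is a constant $C$ with $\mathbb E\|\sum_i\xi_iv_i\|^r\le C\sum_i\|v_i\|^r$ for all finite families $v_i\in V$, where the $\xi_i$ are independent random signs. Let $r(V)$ be the supremum of its types. If $r=r(V)<2$, the theorem of Maurey and Pisier (1976) provides, for every $d$, a linear map $u:\ell_r^d\to V$ with
$$\tfrac12\|x\|_r\le\|ux\|\le\|x\|_r. \tag{2}$$

For a kernel $K$ and a bandwidth $h$, put $x_i=(i-nt)/(nh)$ and
$$S_\ell=\frac1{nh}\sum_{i=1}^n x_i^\ell K(x_i),\qquad R_\ell=\frac1{nh}\sum_{i=1}^n x_i^\ell K(x_i)X_i.$$
The local linear estimators are
$$\hat\mu_h(t)=\frac{S_2R_0-S_1R_1}{S_0S_2-S_1^2},\qquad \widehat{D\mu}_h(t)=\frac{S_0R_1-S_1R_0}{h(S_0S_2-S_1^2)},$$
and the Jackknife versions of Heinrichs (2025) are
$$\tilde\mu_n=2\hat\mu_{h_n/\sqrt2}-\hat\mu_{h_n},\qquad \widetilde{D\mu}_n=\frac{\sqrt2\,\widehat{D\mu}_{h_n/\sqrt2}-\widehat{D\mu}_{h_n}}{\sqrt2-1}.$$

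**Assumption 1**

1. The kernel $K:\mathbb R\to[0,\infty)$ is symmetric and Lipschitz, vanishes outside $[-1,1]$, and has integral 1.
2. The trend is twice Fréchet differentiable. The norms of $\mu$, $D\mu$, $D^2\mu$ and the Lipschitz constant of $D^2\mu$ are at most 1.
3. The errors are independent and centered, with $\mathbb E\|\varepsilon_i\|^p\le1$. For $p=\infty$, this means $\|\varepsilon_i\|\le1$.

**Remark 2** As in Heinrichs (2025), the error laws are unknown and need not be identical or symmetric. Independence is an additional restriction. Our lower bounds hold for $p=\infty$, so they also hold for every finite $p$ and for larger classes that allow dependence.

A *model* is a choice of trend and error laws satisfying parts 2 and 3. Let $\mathcal H_n$ be the set of models with $p=\infty$ and $\mu\equiv0$. Let $\mathcal A_n(c,h)$ be the set of models with $p=\infty$ and
$$\|\mu(t)\|\ge ch^3\quad\text{and}\quad\|D\mu(t)\|\ge ch^2\qquad\text{for all }t\in[0,1].$$
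A test is a measurable map $\psi:V^n\to[0,1]$. For a given $r$, we write
$$\alpha=1-\tfrac1r,\qquad h_n=n^{-\frac{r-1}{4r-1}},\qquad\text{so that}\quad (nh_n)^{-\alpha}=h_n^3.$$

**Theorem 3** *Let $r=r(V)<2$. There is $c>0$, depending only on $r$, such that for every $n$ and every test $\psi$,*
$$\inf_{\mathcal A_n(c,h_n)}\mathbb E\psi\le\sup_{\mathcal H_n}\mathbb E\psi.$$

The error laws used to prove Theorem 3 may change abruptly. Excluding this costs at most a logarithm.

**Theorem 4** *Let $r=r(V)<2$. There are $c>0$ and $n_0$, depending only on $r$, such that for $n\ge n_0$ every test satisfies*
$$\inf_{\mathcal A}\mathbb E\psi\le\sup_{\mathcal H}\mathbb E\psi+\tfrac1n$$
*in each of the following problems.*

1. *$\mathcal H$ and $\mathcal A$ consist of those models in $\mathcal H_n$ and $\mathcal A_n\big(c,(n\log n)^{-(r-1)/(4r-1)}\big)$, respectively, in which the laws of consecutive observations are within $n^{-6/7}$ in total variation.*
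2. *The observations are i.i.d. in the unit ball, with $\mathbb EX_1=0$ under $\mathcal H$ and $\|\mathbb EX_1\|\ge c(n\log n)^{-\alpha}$ under $\mathcal A$.*

The next result shows that the Jackknife estimators reach the bound of Theorem 3.

**Theorem 5** *Let $V$ have type $r\in(1,2)$, and let Assumption 1 hold with $p\ge(4r-1)/3$. For large $n$, uniformly over all models,*
$$\mathbb E\sup_{t\in[h_n,1-h_n]}\Big(\|\tilde\mu_n(t)-\mu(t)\|+h_n\|\widetilde{D\mu}_n(t)-D\mu(t)\|\Big)\le Ch_n^3.$$
*For $r<p<(4r-1)/3$, the same holds if observations of norm greater than $h_n^{-3/(p-1)}$ are first replaced by zero.*

To compare estimation and detection, take $p=\infty$. Let $e_n(V)$ be the minimax expected error for estimating $\mu(1/2)$. Let $\rho_n(V)$ be the infimum of all $\rho$ for which $\mu\equiv0$ can be tested against $\int_0^1\|\mu(t)\|^2\,dt\ge\rho^2$ with worst-case error probabilities summing to at most $1/2$.

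**Corollary 6** *Let $r=r(V)<2$.*

1. *Both $e_n(V)$ and $\rho_n(V)$ equal $n^{-3(r-1)/(4r-1)+o(1)}$. If $V$ has type $r$, both are of exact order $n^{-3(r-1)/(4r-1)}$.*
2. *Fix $t$. Suppose that a ball with data-dependent center and radius $\hat R$ covers $\mu(t)$ with probability at least $1-a$ in every model with $p=\infty$. Then, with $c$ from Theorem 3,*
$$\sup_{\mathcal H_n}\mathbb P\big(\hat R\ge ch_n^3/2\big)\ge1-2a.$$

## 3 Examples

For $C([0,1])$ and $L^1([0,1])$, we have $r(V)=1$. Even trends of constant size are then undetectable in the worst case.

For $1<r<2$, the space $V=L^r([0,1])$ has type $r$ and $r(V)=r$, so Corollary 6 gives exact rates. In $L^{3/2}$, for instance, both estimation and detection have the rate $n^{-3/10}$. In a Hilbert space, Ingster's quadratic test still works.

**Proposition 7** *If $V$ is a Hilbert space, then $\rho_n(V)=\mathcal O(n^{-6/13})$.*

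As $r\uparrow2$, the detection exponent $3(r-1)/(4r-1)$ of $L^r$ tends to $3/7<6/13$. It is therefore discontinuous at $r=2$.

**Remark 8** The lower bounds are minimax statements, and the least favorable laws depend on $n$. We do not determine whether the logarithm in Theorem 4 is needed. Nor do we determine the detection rate in non-Hilbert spaces with $r(V)=2$.

## 4 Proofs

We first construct pairs of priors whose mixtures are almost equal. All priors have finite support. For a nonnegative measure $\Pi$ on a set of laws, write $\bar\Pi=\int Q\,\Pi(dQ)$. The total variation norm of a signed measure is denoted by $|\sigma|$, and $\mathrm{TV}(P,Q)=\frac12|P-Q|$.

Let $\mathcal Q_0\subset\mathcal Q$ be sets of finitely supported laws on a common space, and let $J:\mathcal Q\to[1,\infty)$ be a cost function. For $\Lambda>0$ and a finitely supported signed measure $\sigma$, define
$$\Gamma(\sigma)=\inf\Big\{\int J\,d\Pi_0+\int J\,d\Pi_1+\Lambda\,|\sigma+\bar\Pi_1-\bar\Pi_0|\Big\}.$$
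The infimum is over finitely supported nonnegative measures $\Pi_0$ on $\mathcal Q_0$ and $\Pi_1$ on $\mathcal Q$. The functional $\Gamma$ is subadditive and positively homogeneous, and
$$\Gamma(\sigma)\le\Lambda|\sigma|,\qquad \Gamma(-Q)\le J(Q)\ \ (Q\in\mathcal Q),\qquad \Gamma(Q)\le J(Q)\ \ (Q\in\mathcal Q_0). \tag{3}$$

**Proposition 9** *Suppose that $P_*\in\mathcal Q$ satisfies $\Gamma(P_*)\le B$ for every $\Lambda$. For every $\gamma>0$, there are priors $\Pi_0$ on $\mathcal Q_0$ and $\Pi_1$ on $\mathcal Q$ with*
$$\Pi_1(\{P_*\})\ge\frac1{B+2},\qquad \int J\,d\Pi_e\le2(B+1)+J(P_*)\ \ (e=0,1),\qquad \mathrm{TV}(\bar\Pi_0,\bar\Pi_1)\le\gamma.$$

**Proof** We may assume $\gamma\le1/2$. Take $\Lambda=(B+1)/\gamma$, and choose measures for which the expression defining $\Gamma(P_*)$ is at most $B+1$. Add a unit mass at $P_*$ to the second measure. Its total mass now lies in $[1,B+2]$. The two mixtures differ by at most $\gamma$ in norm, so their masses differ by at most $\gamma$. Normalizing both measures gives the claim. ∎

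For $s\in(1,2)$, put $\omega(x)=|x|+|x|^s$. We consider products $Q=Q_1\otimes\dots\otimes Q_N$ of finitely supported laws on $\mathbb R$ that have a common mean $m=m(Q)$. Two priors on such products form an *$(M,\gamma)$-pair* if $m=0$ under $\Pi_0$, $\mathrm{TV}(\bar\Pi_0,\bar\Pi_1)\le\gamma$, and
$$\Pi_1\big(m=\tfrac1M\big)\ge\frac1{C_0},\qquad \int|Mm|^s\,d\Pi_1\le C_0,\qquad \int\omega(x_j)\,\bar\Pi_e(dx)\le\frac{C_0}M \tag{4}$$
for all $j\le N$ and $e=0,1$. Here $C_0\ge1$ depends only on $s$. The following proposition is the main step.

**Proposition 10** *For every $N\ge2$ and $\gamma>0$, there is a $(2N,\gamma)$-pair.*

**Proof** Let $\mathcal Q$ be the set of products just described, let $\mathcal Q_0$ be those with $m=0$, and set
$$J(Q)=1+|Nm(Q)|^s+\sum_{j=1}^N\int\omega\,dQ_j.$$
We choose constants $b\ge2$ and $\eta\in(0,1/2]$ below. For integers $l\ge0$, let $\Delta_l=\delta_{(-b)^l}-\delta_0$.

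Call $Q\in\mathcal Q_0$ *regular* if $Q_j(\{0\})\ge1/2$ for all $j$. For regular $Q$, define signed measures $T_{k,l}(Q)$ by
$$\bigotimes_{j=1}^N\Big(Q_j+\frac zN\Delta_l\Big)=\sum_{k=0}^Nz^k\,T_{k,l}(Q). \tag{5}$$
Put $W_l(Q)=J(Q)+b^{sl}$ and
$$\beta_k=\sup\frac{\Gamma(\pm T_{k,l}(Q))}{W_l(Q)},\qquad \beta=\max_{2\le k\le N}\beta_k,$$
where the supremum is over both signs, all $l$ and all regular $Q$. Since $|T_{k,l}(Q)|\le\binom Nk(2/N)^k\le2$, these numbers are finite by (3). Also $\beta_0\le1$, because $T_{0,l}(Q)=Q$. We show that all $\beta_k$ are bounded independently of $N$ and $\Lambda$.

*Step 1: one sign of the linear term.* For $z=\eta$, the left-hand side of (5) is a law $P\in\mathcal Q$ with $Nm(P)=\eta(-b)^l$. Its cost is
$$J(P)=J(Q)+\eta^sb^{sl}+\eta\,\omega(b^l)\le2W_l(Q).$$
By (5),
$$-\eta T_{1,l}(Q)=-P+Q+\sum_{k\ge2}\eta^kT_{k,l}(Q).$$
Hence (3) and subadditivity give
$$\Gamma(-T_{1,l}(Q))\le(3/\eta+2\eta\beta)\,W_l(Q). \tag{6}$$

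*Step 2: passing to the next scale.* The law $G_l=\delta_0+\frac14(\Delta_l+b^{-1}\Delta_{l+1})$ is centered, has mass at least $1/2$ at zero, and satisfies $\int\omega\,dG_l\le b^{s(l+1)}$. With $H=-\frac z{bN}\Delta_{l+1}$, we have
$$Q_j+\frac zN\Delta_l=(Q_j+H)+\frac{4z}N\big[(G_l+H)-(\delta_0+H)\big].$$
For $E\subset A\subset\{1,\dots,N\}$, let $Q^{A,E}$ have the factor $G_l$ for $j\in E$, the factor $\delta_0$ for $j\in A\setminus E$, and the factor $Q_j$ otherwise. This product is regular, and
$$W_{l+1}(Q^{A,E})\le(1+|A|)\,b^s\,W_l(Q).$$
Expanding the product in (5) and comparing coefficients yields
$$T_{k,l}(Q)=\sum_{i=0}^k(-b)^{-i}\Big(\frac4N\Big)^{k-i}\sum_{|A|=k-i}\ \sum_{E\subset A}(-1)^{|A\setminus E|}\,T_{i,l+1}(Q^{A,E}). \tag{7}$$
There are at most $(2N)^a/a!$ pairs $(A,E)$ with $|A|=a$. With $L=\sum_{a\ge0}(1+a)8^a/a!$, it follows that
$$\beta\le L\,\big(b^s+b^{s-1}\beta_1+b^{s-2}\beta\big). \tag{8}$$

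For $k=1$, the term $i=1$ in (7) is $-b^{-1}T_{1,l+1}(Q)$, to which (6) applies. The term $i=0$ contributes at most $16b^sW_l(Q)$. This bounds $\Gamma(+T_{1,l}(Q))$. Together with (6), we obtain
$$\beta_1\le16b^s+b^{s-1}(3/\eta+2\eta\beta). \tag{9}$$

*Step 3: absorption.* Insert (9) into (8). The coefficient of $\beta$ on the right-hand side becomes
$$Lb^{s-2}+2L\eta\,b^{2s-2}.$$
Since $s<2$, we can choose $b$, and then $\eta$, so that this is at most $1/2$. As $\beta$ is finite, it is bounded by a constant depending only on $s$. By (9), so is $\beta_1$.

Finally, take $Q=\delta_0^{\otimes N}$, $l=0$ and $z=1/2$ in (5). The result is the product $P_*$ of Bernoulli laws with mean $1/(2N)$. We have $J(P_*)\le3$ and $\Gamma(P_*)\le2\sum_k2^{-k}\beta_k$, so Proposition 9 applies with $B$ depending only on $s$. Permute the $N$ factors uniformly at random under both priors. This does not increase the distance of the mixtures, and it makes the last integral in (4) independent of $j$. The bound on the cost now gives (4). ∎

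For identical factors we use Chebyshev polynomials and a bound on the number of repeated draws, as in Wu and Yang (2019).

**Proposition 11** *There is $C_1\ge1$, depending only on $s$, such that for $2\le k\le N$ there is a $(C_1Nk,\,2e^{-k})$-pair supported on products with identical factors.*

**Proof** For polynomials $f$ of degree at most $k$, let
$$\|f\|_*=\max_{t\in[0,1]}|f(t)|\,(1+k^2t)^{-2}.$$
The relation $F(\sin^2x)=\sin^2(kx)/(k\sin x)^2$ defines a polynomial $F$ of degree $k-1$, with $F(0)=1$ and $0\le F(t)\le\min(1,1/(k^2t))$ on $[0,1]$. Thus $|fF^2|\le4\|f\|_*$ on $[0,1]$.

Markov's inequality states that $\|g'\|_\infty\le2(\deg g)^2\|g\|_\infty$ for polynomials on $[0,1]$. It gives $F\ge1/2$ on $[0,1/(4k^2)]$. Applying it twice to $fF^2$ and to $F^2$, and differentiating their quotient, we get $|f''|\le Ck^4\|f\|_*$ on this interval.

Let $t_0=\eta/k^2$ with $0<\eta\le1/8$. The functional $f\mapsto f(0)-2f(t_0)+f(2t_0)$ then has norm at most $C\eta^2$. The dual unit ball of $\|\cdot\|_*$ is the absolutely convex hull of the weighted point evaluations. Hence there are finitely many $t_i\in[0,1]$ and $w_i\in\mathbb R$, $i\ge1$, such that
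$$f(0)=2f(t_0)-f(2t_0)+\sum_{i\ge1}w_if(t_i),\qquad \sum_{i\ge1}|w_i|\,(1+t_i/t_0)^s\le C\eta^{2-s}. \tag{10}$$
Here we used $(1+t/t_0)^s\le\eta^{-s}(1+k^2t)^2$.

Now let $\mathcal Q$ consist of the powers $\nu^{\otimes k}$ of finitely supported laws, and let $\mathcal Q_0$ consist of the centered ones. For $\nu$ with mean $m$, use the cost
$$J(\nu)=1+|m/t_0|^s+t_0^{-1}\int\omega\,d\nu.$$
Put $a=m(1-1/t_0)$ and $\nu_t=(1-t)\nu+t\delta_a$. The law $\nu_t$ has mean $m(1-t/t_0)$, so $\nu_{t_0}$ is centered. Since $\omega(a)\le2J(\nu)$, we have $J(\nu_t)\le3(1+t/t_0)^sJ(\nu)$.

Let $\beta=\max\{1,\sup_\nu\Gamma(\nu^{\otimes k})/J(\nu)\}$, which is finite. Applying (10) to the measure-valued polynomial $t\mapsto\nu_t^{\otimes k}$ and using (3) gives
$$\beta\le51+3C\eta^{2-s}\beta.$$
For small $\eta$, depending only on $s$, we obtain $\beta\le102$. Apply Proposition 9 with $\gamma=e^{-k}$ to the $k$-th power of the Bernoulli law with mean $t_0$, whose cost is 4.

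Finally, replace each $\nu^{\otimes k}$ by $((1-\zeta)\delta_0+\zeta\nu)^{\otimes N}$, where $\zeta=k/(e^2N)$. The set of positions drawn from $\nu$ is independent of $\nu$. It has more than $k$ elements with probability at most $\binom Nk\zeta^k\le e^{-k}$. The new mixtures are therefore within $2e^{-k}$, and (4) holds with $M=1/(\zeta t_0)=e^2Nk/\eta$. ∎

Next, we turn these heavy-tailed scalar laws into bounded vector laws.

**Proposition 12** *Let $1\le r<2$. There is $c>0$ such that, for every $N\ge2$ and $\gamma>0$, there are a dimension $d$ and two priors on products of $N$ laws on the unit ball of $\ell_r^d$ with the following properties.*

- *The factors of each product have a common mean $\theta$.*
- *Under the first prior $\theta=0$, and under the second $cN^{-\alpha}\le\|\theta\|_r\le N^{-\alpha}$.*
- *The two mixtures are within $\gamma$ in total variation.*

*For large $N$, the same holds with identical factors, $\gamma=N^{-2}$, and $(N\log N)^{-\alpha}$ in place of $N^{-\alpha}$.*

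**Proof** Put $s=(r+2)/2$ and $q=s/r\in(1,2)$, and take an $(M,\gamma')$-pair. Draw $Q^1,\dots,Q^d$ independently from $\Pi_e$. Given these, draw $x^i\in\mathbb R^N$ from $Q^i$, independently. With $\lambda^r=M/(2C_0d)$, set
$$Y_j=\lambda\,(x_j^1,\dots,x_j^d),\qquad \theta=\lambda\,\big(m(Q^1),\dots,m(Q^d)\big).$$
Given $\mathbf Q=(Q^1,\dots,Q^d)$, the vectors $Y_1,\dots,Y_N$ are independent with mean $\theta$. Their unconditional joint laws for $e=0$ and $e=1$ are within $d\gamma'$.

Unconditionally, $\|Y_j\|_r^r$ is an average of $d$ i.i.d. variables. By (4), these have mean at most $1/2$ and $q$-th moment at most $CM^{q-1}$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Z_i|^q\le2\sum\mathbb E|Z_i|^q$ for independent centered $Z_i$. It gives
$$\mathbb E\big[\|Y_j\|_r\,\mathbf 1\{\|Y_j\|_r>1\}\big]\le2^q\,\mathbb E\big|\|Y_j\|_r^r-\mathbb E\|Y_j\|_r^r\big|^q\le C(M/d)^{q-1}. \tag{11}$$
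Similarly, for $e=1$, the variable
$$M^{r-1}\|\theta\|_r^r=\frac1{2C_0d}\sum_{i=1}^d|Mm(Q^i)|^r$$
has mean in $[1/(2C_0^2),1/2]$. It lies in $[1/(4C_0^2),1]$ with probability at least $1-Cd^{1-q}$.

Define
$$v_j=\mathbb E\big[Y_j\mathbf 1\{\|Y_j\|_r>1\}\mid\mathbf Q\big],\qquad g_j=\mathbb E\big[\|Y_j\|_r\mathbf 1\{\|Y_j\|_r>1\}\mid\mathbf Q\big].$$
Condition the prior on the event that all $g_j\le1$ and, for $e=1$, that $M^{r-1}\|\theta\|_r^r\in[1/(4C_0^2),1]$. By (11), the excluded event has probability at most $CN(M/d)^{q-1}$. Given $\mathbf Q$, let
$$Y_j'=Y_j\mathbf 1\{\|Y_j\|_r\le1\}+\xi_j\,v_j/\|v_j\|_r,$$
where the $\xi_j$ are further independent Bernoulli variables with means $\|v_j\|_r$. The last term is zero if $v_j=0$.

Given $\mathbf Q$, the $Y_j'$ are independent, have mean exactly $\theta$, and have norm at most 2. Moreover, $Y_j'\ne Y_j$ with probability at most $2g_j$. Identical factors remain identical. We use the conditional laws of $(Y_j'/2)_{j\le N}$. Their mixtures are within
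$$d\gamma'+CN(M/d)^{q-1}. \tag{12}$$

For the first claim, use Proposition 10, choosing first $d$ large and then $\gamma'$ small. For the second, fix an integer $A$ with $(A-2)(q-1)\ge4$. Take $d=N^A$, and use Proposition 11 with $k=\lceil(A+3)\log N\rceil$. Then $N\log N\le M\le CN\log N$, and (12) is $\mathcal O(N^{-3})$. ∎

**Proof of Theorem 3** Write $h=h_n$ and $N=\lceil3nh\rceil\le4nh$. Let $\varphi(x)=(1-x^2)_+^3$ and $\varphi_k(t)=\varphi(t/h-k/2)$. We keep those $k\in\mathbb Z$ for which $\varphi_k$ does not vanish identically on $[0,1]$. There are at most $6/h$ of them. At most four of the $\varphi_k$ are positive at any time, and each is positive at no more than $N$ design points.

For each $k$, independently, draw a product law from the same one of the two priors in Proposition 12, and let $\theta_k$ be its mean. Draw a sample from this law. Assign distinct components $Y_{ik}$ of the sample to the indices $i$ with $\varphi_k(i/n)>0$, and set $Y_{ik}=0$ for the other indices. Let $B_{ik}$ be further independent Bernoulli variables with means $\varphi_k(i/n)$.

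Place the different $k$ in disjoint blocks of coordinates of one space $\ell_r^{d'}$, and let $u$ satisfy (2) on this space. Define
$$X_i=\tfrac1{200}\,u\big((B_{ik}Y_{ik})_k\big),\qquad \mu(t)=\tfrac1{200}\,u\big((\varphi_k(t)\theta_k)_k\big).$$
Given the product laws, the $X_i$ are independent, $\mathbb EX_i=\mu(i/n)$, and $\|X_i-\mu(i/n)\|\le8/200$.

The function $\varphi$ is twice continuously differentiable and piecewise polynomial, and its derivatives of orders 0 to 3 are bounded by 48. Since $\|\theta_k\|_r\le(nh)^{-\alpha}=h^3$, part 2 of Assumption 1 holds.

Under the first prior, $\mu\equiv0$. Under the second, every $\|\theta_k\|_r$ is at least a constant multiple of $h^3$. For each $t$, some $k$ satisfies $t/h-k/2\in[1/4,3/4]$, and on this interval both $\varphi$ and $|\varphi'|$ are bounded away from zero. As the blocks are disjoint, (2) shows that the model belongs to $\mathcal A_n(c,h)$ for some $c=c(r)>0$.

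The two mixture laws of $(X_1,\dots,X_n)$ are within $6\gamma/h$. Therefore
$$\inf_{\mathcal A_n(c,h)}\mathbb E\psi\le\sup_{\mathcal H_n}\mathbb E\psi+6\gamma/h,$$
and we let $\gamma\to0$. ∎

**Proof of Theorem 4** Repeat the construction with $h=(n\log n)^{-(r-1)/(4r-1)}$ and the second claim of Proposition 12. For large $n$, we have $nh\log n\le N\log N\le Cnh\log n$. Since $(nh\log n)^{-\alpha}=h^3$, the bounds on $\theta_k$ remain valid. Also $6N^{-2}/h\le1/n$.

The factors are now identical, so the laws of $X_i$ and $X_{i+1}$ are within
$$\sum_k\big|\varphi_k(\tfrac in)-\varphi_k(\tfrac{i+1}n)\big|\le\frac C{nh}.$$
This is at most $n^{-6/7}$ for large $n$, because $(r-1)/(4r-1)<1/7$. Part 1 follows. Part 2 follows from (2) and Proposition 12 with $N=n$. ∎

**Proof of Theorem 5** Write $h=h_n$ and $N=\lceil3nh\rceil$, so that $N^{1/r}/N\asymp h^3$. Uniformly in $t\in[h,1-h]$, we have $S_\ell=\kappa_\ell+\mathcal O(1/N)$, where $\kappa_\ell=\int x^\ell K(x)\,dx$. Here $\kappa_0=1$, $\kappa_2>0$ and $\kappa_1=\kappa_3=0$. The local linear estimator reproduces affine functions, so Taylor's formula gives
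$$\mathbb E\hat\mu_h-\mu=\tfrac12\kappa_2h^2D^2\mu+\mathcal O(h^3+h^2/N),\qquad h\big(\mathbb E\widehat{D\mu}_h-D\mu\big)=\mathcal O(h^3+h^2/N).$$
The Jackknife removes the term of order $h^2$, and $Nh\ge1$. Hence $\tilde\mu_n$ and $h\widetilde{D\mu}_n$ have bias $\mathcal O(h^3)$.

Both estimators have the form $\sum_iw_i(t)X_i$. The weights are supported on at most $N$ consecutive indices and satisfy
$$\max_i|w_i|+\sum_i|w_{i+1}-w_i|\le C/N. \tag{13}$$

In the first case of the theorem, we may assume $p=(4r-1)/3$, and we put $\tau=n^{1/p}\asymp N^{1/r}$. In the second case, put $\tau=h^{-3/(p-1)}$, which is smaller than $N^{1/r}$ by a positive power of $N$. In both cases $\tau^{1-p}\le Ch^3$. Let $X_i'=X_i\mathbf 1\{\|X_i\|\le\tau\}$. Then $\mathbb E\|X_i-X_i'\|\le2^p\tau^{1-p}$, so truncation adds $\mathcal O(h^3)$ to the bias.

In the first case, replacing $X_i$ by $X_i'$ changes the estimators by at most $\frac CN\sum_i\|X_i-X_i'\|$. This has expectation $\mathcal O(\tau/N)=\mathcal O(h^3)$. In both cases it thus remains to bound $\sum_iw_i(t)\varepsilon_i'$, where $\varepsilon_i'=X_i'-\mathbb EX_i'$.

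Split the indices into blocks of length $N$, the last possibly shorter. Let $Z_b$ be the largest norm of a partial sum of the $\varepsilon_i'$ in block $b$. By (13) and summation by parts,
$$\sup_t\Big\|\sum_iw_i(t)\varepsilon_i'\Big\|\le\frac CN\max_bZ_b.$$
Doob's inequality, symmetrization and type $r$ give $\mathbb EZ_b\le CN^{1/r}$.

For independent random vectors $U_i$ in a separable Banach space and $q>2$, de Acosta (1981) proved
$$\mathbb E\Big|\,\Big\|\sum U_i\Big\|-\mathbb E\Big\|\sum U_i\Big\|\,\Big|^q\le C_q\Big[\Big(\sum\mathbb E\|U_i\|^2\Big)^{q/2}+\sum\mathbb E\|U_i\|^q\Big].$$
This applies to $Z_b$, which is the norm of a sum in $V^N$ equipped with the maximum norm. Put $\xi=\min(p,2)/r-1>0$. Within a block,
$$\sum\mathbb E\|\varepsilon_i'\|^2\le CN\max(1,\tau^{2-p})\le CN^{2/r-\xi}.$$
Summing over the blocks gives, for $q>\max(p,2)$,
$$\mathbb E\max_b|Z_b-\mathbb EZ_b|^q\le Cn\big(N^{q/r-\xi q/2}+\tau^{q-p}\big).$$
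For large $q$, this is $\mathcal O(N^{q/r})$. Here we use $n\le N^2$ and, in the first case, $n\tau^{-p}=1$. Hence $\mathbb E\max_bZ_b\le CN^{1/r}$, which proves the theorem. ∎

**Proof of Corollary 6** Put $\rho=ch_n^3$. Theorem 3 gives $\rho_n(V)\ge\rho$. For an estimator $\hat m$ of $\mu(1/2)$, apply the theorem to $\psi=\mathbf 1\{\|\hat m\|\ge\rho/2\}$. Each error probability is at most $2/\rho$ times the maximal risk, so $e_n(V)\ge\rho/4$.

For $r=1$, the upper bounds are trivial. If $V$ has type $r>1$, Theorem 5 bounds $e_n(V)$. The third differences of $\mu$ with step $h$ have norm at most $h^3$, so for $h\le1/5$,
$$\sup_{[0,1]}\|\mu\|\le7\sup_{[h,1-h]}\|\mu\|+h^3.$$
Rejecting when $\sup_{[h_n,1-h_n]}\|\tilde\mu_n\|$ exceeds a large multiple of $h_n^3$ therefore gives $\rho_n(V)=\mathcal O(h_n^3)$. If $r(V)$ is not itself a type of $V$, apply this argument to types increasing to $r(V)$.

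For part 2, let $\hat m$ be the center of the ball and $\psi=\mathbf 1\{\|\hat m\|+\hat R\ge\rho\}$. Coverage implies $\mathbb E\psi\ge1-a$ on $\mathcal A_n(c,h_n)$, so $\sup_{\mathcal H_n}\mathbb E\psi\ge1-a$. If $\psi=1$ and the ball contains zero, then $2\hat R\ge\rho$. Under $\mathcal H_n$, the ball misses zero with probability at most $a$. ∎

**Proof of Proposition 7** Split the indices into blocks of lengths between $N$ and $2N$, where $N=\lceil n^{11/13}\rceil$. Let $A$ be the orthogonal projection in $\mathbb R^n$ onto the vectors that are quadratic on each block. Then $\operatorname{tr}A\le3n^{2/13}$. By the equivalence of norms on quadratic polynomials, $\max_iA_{ii}=\mathcal O(1/N)$. Set
$$U=\sum_{i\ne j}A_{ij}\langle X_i,X_j\rangle,\qquad F=\sum_i\|\mu(\tfrac in)\|^2.$$

By Taylor's formula, $(\mu(i/n))_i$ is within squared distance $Cn(N/n)^6\le Cn^{1/13}$ of a blockwise quadratic vector. The off-diagonal part of $A$ has operator norm at most 1. For large $n$, it follows that
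$$\mathbb EU\ge F/2-Cn^{1/13},\qquad \operatorname{Var}U\le4F+6n^{2/13}.$$
Also, $\mathbb EU=0$ if $\mu\equiv0$.

Reject when $U>5n^{1/13}$. By Chebyshev's inequality, the size is at most $1/4$, and the power is at least $3/4$ whenever $F\ge C'n^{1/13}$ for a large constant $C'$. Since $\sqrt{F/n}\ge(\int_0^1\|\mu(t)\|^2\,dt)^{1/2}-1/n$, the claim follows. ∎

## References

- R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1956.
- C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- S.-O. Chan,I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- A. de Acosta. Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. *Ann. Probab.* 9, 1981.
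- S. Heinrich and A. Hinrichs. On the randomized complexity of Banach space valued integration. *Studia Math.* 223, 2014.
- F. Heinrichs. A note on local linear regression for time series in Banach spaces. arXiv:2503.15039, 2025.
- Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2, 1993.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
- O. Lepski and A. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* 117, 2000.
- M. G. Low. On nonparametric confidence intervals. *Ann. Statist.* 25, 1997.
- G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* 175, 2019.
- B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58, 1976.
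- C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
- G. Valiant and P. Valiant. Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.
- B. Waggoner. $\ell_p$ testing and learning of discrete distributions. *ITCS*, 2015.
- J. Whitehouse, B. Chugg, D. Martinez-Taboada and A. Ramdas. Nonasymptotic heavy-tailed mean estimation in smooth Banach spaces. arXiv:2411.11271, 2024.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
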